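# The Price of No Regret: A Geometric-Mean Law for PAC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-regret algorithms identify an $\epsilon$-optimal policy at the minimax rate, but Wagenmaker, Simchowitz and Jamieson showed that they can miss the instance-optimal rate by an unbounded factor. We determine how large this loss can be. We give a polynomial-time algorithm with minimax regret which, on every tabular MDP, stops after about $\sqrt{N^\star N_{\rm mm}}$ episodes. Here $N^\star$ is the sample complexity of the best PAC algorithm for that MDP and $N_{\rm mm}$ is the minimax sample complexity. A matching lower bound shows that this geometric mean is the correct answer. Both statements hold up to logarithms, an additive term of order $1/\epsilon$, and a factor $1+SH/\log(1/\delta)$. It follows that requiring $\sqrt K$ regret costs a factor of order $\epsilon^{-2/3}$ on the worst instance, and never more. We also characterize, on each individual MDP, the sample complexity attainable under any regret budget above the minimax level.

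## 1 Introduction

A learner in an unknown Markov decision process (MDP) can be judged by its regret, the reward it forgoes while learning. It can also be judged by its PAC sample complexity, the number of episodes it needs to name an $\epsilon$-optimal policy with confidence $1-\delta$. In the worst case these criteria agree. With $S$ states, $A$ actions and horizon $H$, low-regret algorithms attain the minimax sample complexity
$$N_{\rm mm}:=\frac{H^3SA\log(1/\delta)}{\epsilon^2}.$$

On individual instances they conflict. Wagenmaker, Simchowitz and Jamieson (2022), henceforth WSJ, exhibited MDPs whose informative actions are unrewarding. On these MDPs every low-regret algorithm needs far more episodes than the optimal number $N^\star$. Most later instance-dependent PAC algorithms have therefore been designed without regard for reward.

Examples show that a conflict exists, but they do not limit its size. They leave open, for instance, whether low regret can force the rate $\epsilon^{-2}$ on an MDP with $N^\star\approx\epsilon^{-1}$. We ask:

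> *How much of the instance-dependent advantage in PAC reinforcement learning survives when the learner must also keep its regret low?*

On a logarithmic scale, half of it always survives, and in general no more.

### 1.1 Our Contributions

- *A geometric-mean law.* One efficient algorithm has minimax regret and stops after about $\sqrt{N^\star N_{\rm mm}}$ episodes on every MDP (Theorem 1). The competitor that defines $N^\star$ may be tailored to the MDP, may suffer linear regret, and may even use a simulator.
- *The tradeoff on each instance.* An explicit design problem gives the sample complexity of each MDP under a regret constraint, and a second algorithm attains it (Theorem 3).
- *The exact price of low regret.* The geometric mean cannot be improved (Theorem 4). Under $K^\alpha$ regret, the worst-case price is $\epsilon^{-2(1-\alpha)/(2-\alpha)}$ (Corollary 5). In particular, the exponential separation reported by WSJ does not hold (Remark 5.1).

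**A Motivating Example.** In the first example of WSJ, the optimal initial action leads with probability $p$ to a bandit with gap $\gamma$. A costly action leads there with certainty. Using the costly action, $\gamma^{-2}$ episodes suffice. Avoiding it takes $1/(p\gamma^2)$ episodes, which is unbounded as $p\to0$.

However, once $p\gamma<\epsilon$ the bandit no longer matters. The worst case is $p\approx\epsilon/\gamma$, where the cost $1/(\epsilon\gamma)$ is the geometric mean of $\gamma^{-2}$ and $\epsilon^{-2}$. A learner with $\sqrt K$ regret can also spend its allowance on the costly action and finish in $\gamma^{-4}$ episodes. The two options tie at $\gamma=\epsilon^{1/3}$, where both lose a factor $\epsilon^{-2/3}$. Our main result says that no MDP, however intricate its dynamics, is worse than this one.

### 1.2 Organization

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the guarantees that hold on every MDP, and Section 5 shows that the geometric mean is tight. Section 6 describes the algorithms, and Section 7 lists open questions. Full proofs are in the appendices.

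## 2 Related Work

**Minimax Bounds.** The minimax regret is of order $\sqrt{H^3SAK}$ and the minimax sample complexity is of order $N_{\rm mm}$ (Azar et al., 2017; Domingues et al., 2021; Ménard et al., 2021). Zamir et al. (2026) remove the logarithmic factors from both leading terms.

**Instance-Dependent PAC Bounds.** The gap-visitation bound of WSJ was followed by bounds in terms of policy gaps (Wagenmaker and Jamieson, 2022; Al-Marjani et al., 2023a). Narang et al. (2024) use differences between policies, at an additive cost of order $\epsilon^{-5/3}$. Al-Marjani et al. (2023b) prove a lower bound by perturbing Gaussian rewards. Kone and Jamieson (2026) obtain optimality as $\delta\to0$ for exact identification. None of these results addresses a regret constraint.

**PAC Guarantees with Low Regret.** The closest work is that of Tirinzoni et al. (2023). They show that optimism is nearly instance-optimal for deterministic transitions. For stochastic transitions, their bound scales with inverse minimum visitation probabilities and is not related to $N^\star$. Wagenmaker and Jamieson (2022) give a further separation in linear MDPs. Liu et al. (2024) give worst-case guarantees for learners that play only near-optimal policies.

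**Tradeoffs in Bandits.** Regret and identification also compete in multi-armed bandits (Bubeck et al., 2009; Degenne et al., 2019; Zhong et al., 2023; Yang et al., 2026). The effect studied here comes from navigation, which bandits do not require.

**Techniques We Borrow.** Describing near-optimal policies by a linear constraint on visitations follows Al-Marjani et al. (2023a), and our confidence threshold follows Al-Marjani et al. (2023b). We also use $1/n$ bonuses (Ménard et al., 2021), designs for differences (Fiez et al., 2019), Hellinger comparisons of models (Foster et al., 2021), and tilted transition kernels (Khamaru et al., 2021). Our per-coordinate lower bound resembles the gaps of Chen et al. (2014). Our hard instance combines the first example of WSJ with a construction in the style of Domingues et al. (2021).

## 3 Preliminaries

**Notation.** Throughout, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/16]$. Logarithms are natural, and
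$$\ell:=\log(1/\delta),\qquad G:=1+SH/\ell,\qquad Z:=SAH.$$
The symbols $\lesssim$, $c$ and $C$ refer to absolute constants. The notation $\widetilde O$ also hides powers of $\log(SAH\ell/\epsilon)$. We write $C_{\rm lot}$ for a lower-order term of size $\widetilde O(\mathrm{poly}(S,A,H)\,\ell)$. Operations on vectors are coordinatewise, with $0/0=0$ and $x/0=\infty$ for $x>0$.

**Markov Decision Processes.** An MDP $M$ has horizon $H$, a fixed initial state, at most $S$ states at each step, and at most $A$ actions in each state. The state and action sets are known. A random initial state is covered by prepending a step with a single action.

We write $z=(h,s,a)$ for a step-state-action triple. There are at most $Z$ triples. Playing $z$ returns a reward in $[0,1]$ with law $R_z$ and mean $r_z$, and an independent next state with law $P_z$. These laws are unknown.

Policies are Markov and may be stochastic. Let $V^\pi_h$ and $V_h^\star$ be the value functions, and $V^\pi$ and $V^\star$ their values at the initial state. Fix a deterministic policy $\pi^\star$ that is optimal from every state. We write $z\notin\pi^\star$ if $a\ne\pi_h^\star(s)$, and define
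$$\Delta_z:=V_h^\star(s)-r_z-P_zV^\star_{h+1},\qquad \sigma_z^2:=\mathrm{Var}(R_z)+\mathrm{Var}_{P_z}(V^\star_{h+1})\le H^2 .$$

**Visitations and Near-Optimal Policies.** Let $w^\pi_z$ be the probability that $\pi$ plays $z$, and let $w^\star:=w^{\pi^\star}$. It is standard that the vectors $w^\pi$ form the convex hull of those of deterministic policies, and that
$$\Delta(\pi):=V^\star-V^\pi=\langle w^\pi,\Delta\rangle .$$
Put $\Pi_\eta:=\{\pi:\Delta(\pi)\le\eta\}$. For nonnegative vectors $f$ and $m$, define
$$\mathcal W_\eta(f):=\max_{\pi\in\Pi_\eta}\langle w^\pi,f\rangle,\qquad 
\mathcal D_\eta(m):=\max_{\pi,\pi'\in\Pi_\eta}\sum_z\frac{\sigma_z^2(w^\pi_z-w^{\pi'}_z)^2}{m_z}.$$
We write $\mathcal D^Y_\eta$ when the sum is restricted to a set $Y$ of triples.

**The PAC Problem and Its Benchmarks.** An algorithm plays policies $\pi_1,\pi_2,\dots$, stops after $\tau$ episodes, and outputs a policy. It is *$(\epsilon,\delta)$-PAC* if, on every MDP with the given states and actions, it stops and outputs a member of $\Pi_\epsilon$ with probability at least $1-\delta$. Its regret is $\mathrm{Reg}(K):=\sum_{k\le K\wedge\tau}\Delta(\pi_k)$. It *finishes within $K$ episodes on $M$* if $\mathbb P_M(\tau\le K)\ge3/4$.

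- $N^\star$ is the least $K$ such that some $(\epsilon,\delta)$-PAC algorithm finishes within $K$ episodes on $M$.
- $N^\star_{\rm sim}\le N^\star$ is the same quantity when the algorithm may start each episode at any state and step.
- $N_B^\star\ge N^\star$ is the same quantity as $N^\star$ under the constraint $\mathbb E_M\mathrm{Reg}(K)\le B(K)$, where $B\ge0$ is a nondecreasing budget.

By Markov's inequality, $N^\star\le4\,\mathbb E_M\tau$ for every $(\epsilon,\delta)$-PAC algorithm.

## 4 No-Regret PAC Policy Identification

Our algorithm is governed by how much near-optimal policies disagree about each triple.

**Definition 4.1 (Spread Complexity).** Let $\overline w_z(\eta)$ and $\underline w_z(\eta)$ be the largest and smallest values of $w_z^\pi$ over $\Pi_\eta$. The *spread* of $z$ and the *spread complexity* of $M$ are
$$\omega_z(\eta):=\Big(\sqrt{\overline w_z(\eta)}-\sqrt{\underline w_z(\eta)}\Big)^2,\qquad \Phi(\eta):=\frac1\eta\sum_z\sigma_z^2\,\omega_z(\eta).$$

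**Theorem 1 (Geometric-Mean Law).** *Algorithm 1 is $(\epsilon,\delta)$-PAC and takes polynomial time per episode. On every MDP, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le\widetilde O\big(\sqrt{H^3SA\,\ell K}\big)+C_{\rm lot}\qquad\text{for all }K, \tag{4.1}$$
$$\tau+\frac{\mathrm{Reg}(\tau)}{\epsilon}\le\widetilde O\Big(\min\Big\{N_{\rm mm},\ \frac{G\ell}{\epsilon}\sup_{\eta\ge\epsilon}\Phi(\eta)\Big\}\Big)+\frac{C_{\rm lot}}\epsilon. \tag{4.2}$$
*Consequently,*
$$\tau+\frac{\mathrm{Reg}(\tau)}{\epsilon}\le\widetilde O\Big(G\sqrt{N^\star N_{\rm mm}}\Big)+\frac{C_{\rm lot}}\epsilon, \tag{4.3}$$
*and the same holds with $N^\star_{\rm sim}$ in place of $N^\star$. Here $C_{\rm lot}=\widetilde O(H^8SA\,G\ell)$. The bound (4.1) also holds in expectation.*

The theorem makes no assumption on gaps, reachability, or uniqueness of the optimal policy. The additive term in (4.3) is dominated once $N^\star\ge H^{13}SA\ell$, a threshold that does not involve $\epsilon$.

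### 4.1 Interpreting the Complexity

The passage from (4.2) to (4.3) is the first part of the next result.

**Proposition 2.** *For every MDP and every $\eta\ge\epsilon$:*

1. $\Phi(\eta)\lesssim\sqrt{H^3SA\,N^\star_{\rm sim}/\ell}+H^4SA$.
2. $\Phi(\eta)\le12H^2\sum_{z\notin\pi^\star}1/\max\{\Delta_z,\epsilon\}$.

**Remark 4.1 (A Question of WSJ).** The second part gives
$$\tau\le\widetilde O\Big(\sum_{z\notin\pi^\star}\frac{H^2(\log(1/\delta)+SH)}{\epsilon\max\{\Delta_z,\epsilon\}}\Big)+\frac{C_{\rm lot}}{\epsilon}.$$
In their conclusion, WSJ asked for a bound of the form $\sum_z\log(1/\delta)/(\epsilon\Delta_z)$ without their term $|\mathrm{OPT}(\epsilon)|/\epsilon^2$. This is such a bound, up to the factor $H^2G$. Actions tied with $\pi^\star$ remain in the sum, and Tirinzoni et al. (2023) showed that they must.

**Remark 4.2 (The Factor $G$).** We have $G\le2$ when $\ell\ge SH$. At constant $\delta$, some power of $S$ must be lost against a tailored competitor, even without a regret constraint. Consider $S$ equally likely contexts, each with two Bernoulli arms whose means are $1/2\pm5\epsilon$ in unknown order. By Fano's inequality, any one algorithm needs order $S/\epsilon^2$ episodes on some such instance. Identity testing (Valiant and Valiant, 2017) gives $N^\star\lesssim\sqrt S/\epsilon^2$ on each of them. We do not use this observation below.

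### 4.2 The Tradeoff on a Fixed Instance

Many MDPs have a milder tradeoff than the geometric mean. For $\lambda\ge\eta$, define
$$\mathcal C(\eta,\lambda):=\inf_{\mu\in\Pi_\lambda}\frac{\mathcal D_\eta(w^\mu)}{\eta^2}.$$
This is the cost of comparing $\eta$-optimal policies using data from a $\lambda$-optimal policy.

**Theorem 3 (Instance-Wise Tradeoff).** *Let $\lambda\ge\epsilon$ and let $B$ be a nondecreasing budget.*

*(a) If an $(\epsilon,\delta)$-PAC algorithm finishes within $K$ episodes on $M$, then*
$$K+\frac{\mathbb E_M\mathrm{Reg}(K)}\lambda\ge c\,\ell\,\mathcal C(\epsilon,\lambda)-\frac{H^4SA\ell}{\epsilon}.$$

*(b) Some $(\epsilon,\delta)$-PAC algorithm satisfies, on every MDP, with probability at least $1-\delta$ and for all $K$,*
$$\tau\le\widetilde O\big(G\ell\,\mathcal C(\epsilon,\lambda)\big)+\frac{C_{\rm lot}}\epsilon,\qquad \mathrm{Reg}(K)\le\widetilde O\big(\lambda K+\sqrt{GH^3SA\ell K}\big)+C_{\rm lot}.$$

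*(c) Some $(\epsilon,\delta)$-PAC algorithm satisfies, on every MDP, with probability at least $1-\delta$ and for all $K$,*
$$\tau\le\widetilde O\big(GN_B^\star\big)+\frac{C_{\rm lot}}\epsilon,\qquad \mathrm{Reg}(K)\le\widetilde O\big(GB(K)+\sqrt{GH^3SA\ell K}\big)+C_{\rm lot}.$$

Parts (a) and (b) identify $\ell\,\mathcal C(\epsilon,\lambda)$ as the sample complexity at average regret $\lambda$, provided the learner is also granted the minimax regret. Part (c) says that a single algorithm competes on every MDP with the best algorithm that respects the budget there. The algorithm behind (b) and (c) is not computationally efficient.

## 5 The Geometric Mean Cannot Be Improved

**Instance Class 5.1.** Let $H\ge8$ be even, let $A\ge S\ge3$, and let $\gamma\in[6\epsilon,1/4]$. Put $p=3\epsilon/\gamma$. The MDP $M_\gamma$ has deterministic rewards and the following states.

- The absorbing states *good* and *bad* have one action each, and pay $1$ and $0$ per step respectively.
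- The initial state has two actions. *Safe* pays $1$ and leads to the *hub* with probability $p$, and to *good* otherwise. *Probe* pays $0$ and leads to the hub.
- The hub has $S-2$ actions. Action $i$ enters *lane* $i$, and pays $\gamma$ if $i=1$ and $0$ otherwise.
- In a lane, the action *stay* pays $1/2$ and remains in the lane. At steps $3,\dots,H/2$ there are also $A-1$ *exits*. Each pays $1/2-\gamma$ and leads to *good* or *bad* with equal probability.

**Theorem 4.** *Let $16H^3SA\ell\le N\le N_{\rm mm}/36$ and $\gamma=\sqrt{H^3SA\ell/N}$. On $M_\gamma$ we have $N\lesssim N^\star\lesssim N\log(SAH)$. If an $(\epsilon,2\delta)$-PAC algorithm finishes within $K$ episodes on $M_\gamma$, then*
$$K\gtrsim\sqrt{N\,N_{\rm mm}}\qquad\text{or}\qquad\mathbb E\,\mathrm{Reg}(K)\gtrsim HN .$$
*If the probe action is deleted, then $N^\star_{\rm sim}\lesssim N\log(SAH)$ while $N^\star\gtrsim\sqrt{N\,N_{\rm mm}}$.*

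To beat the geometric mean, an algorithm must therefore incur, up to a constant, the largest regret possible in $N$ episodes. In both cases $K+\mathbb E\,\mathrm{Reg}(K)/\epsilon\gtrsim\sqrt{NN_{\rm mm}}$, which matches (4.3). The last sentence of the theorem shows that the same law limits the advantage of a simulator.

Following WSJ, call an algorithm *$\alpha$-low-regret* if $\mathbb E\,\mathrm{Reg}(K)\le C_1K^\alpha+C_2$ for all $K$ on every MDP.

**Corollary 5 (The Price of Low Regret).** *Let $\alpha\in[1/2,1)$ and $\epsilon\le1/24$. The following hold up to factors polynomial in $S,A,H,\ell$ and $\log(1/\epsilon)$, with $C_1$ and $C_2$ of at most that size.*

1. *Every $(\epsilon,\delta)$-PAC algorithm $\mathcal A$ can be converted into an $\alpha$-low-regret $(\epsilon,2\delta)$-PAC algorithm. On every MDP where $\mathcal A$ finishes within $N\ge1$ episodes, the new algorithm finishes within $\min\{N^{1/\alpha},\sqrt N/\epsilon\}$ episodes.*
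2. *On the MDP of Theorem 4, every $\alpha$-low-regret $(\epsilon,2\delta)$-PAC algorithm needs this many episodes.*

*The worst-case ratio between the low-regret and the optimal sample complexity is therefore $\epsilon^{-2(1-\alpha)/(2-\alpha)}$. For $\alpha=1/2$ it is $\epsilon^{-2/3}$.*

**Remark 5.1 (No Exponential Separation).** Section 5 of WSJ (arXiv version of June 2022) gives a second example. It is stated there that low-regret learners need $\Omega(S\ell/\epsilon)$ episodes for $\epsilon$ as small as $2^{-S}$, whereas $\mathrm{poly}(S)\,\ell$ episodes suffice without the constraint.

This cannot hold. Running the fast algorithm in episodes $1,4,9,\dots$ and a regret minimizer in the others has low regret and only squares the sample complexity. In the proof, a factor of order $1/\epsilon$ is dropped from the subtracted term $C_1K^\alpha+C_2$. Their first example, and their conclusion that low regret prevents instance-optimality, are unaffected.

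## 6 Algorithm and Proof Sketch

### 6.1 Algorithm Intuition

**Triples That Matter Can Be Reached Cheaply.** Let $U_z=\overline w_z(\epsilon)-\underline w_z(\epsilon)$. Shifting the value of $z$ up or down by about $\epsilon/U_z$ produces two MDPs with no common $\epsilon$-optimal policy. Every PAC algorithm must therefore sample $z$ about $n_z=\ell\sigma_z^2U_z^2/\epsilon^2$ times.

On the other hand, some $\epsilon$-optimal policy reaches $z$ with probability at least $U_z$. It collects these samples in $n_z/U_z=\sigma_z\sqrt{\ell n_z}/\epsilon$ episodes. Summing over $z$, with Cauchy–Schwarz and the law of total variance, gives the geometric mean.

**Errors from Different Triples Add Up.** The previous argument treats one triple at a time. To control them all together, we use
$$(w^\pi_z-w_z^{\pi'})^2\le2\,\omega_z(\eta)\,(w_z^\pi+w_z^{\pi'})\qquad\text{for }\pi,\pi'\in\Pi_\eta. \tag{6.1}$$
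This bounds the variance of every comparison by the expected total of the bonus $\sigma_z^2\omega_z/n_z$. That total is linear in the visitations, so a linear program can maximize it.

**The Spread Can Be Learned Quickly.** Estimating a visitation probability to accuracy $\epsilon$ takes $\epsilon^{-2}$ episodes, which we cannot afford. Estimating its square root to accuracy $\sqrt\epsilon$ takes only about $\epsilon^{-1}$. This is why the algorithm uses $\omega_z$, which is at most $U_z$.

### 6.2 Detailed Algorithm Description

Let $\kappa$ be a large absolute constant, and set
$$K_0=\lceil(\kappa SAH\ell/\epsilon)^{40}\rceil,\quad \iota=\log K_0,\quad L=\ell+10\iota,\quad\beta=2\ell+20SH\iota,\quad J=\lceil\log_2(H/\epsilon)\rceil .$$
Then $L=\widetilde O(\ell)$ and $\beta=\widetilde O(G\ell)$.

Let $n_z$ count all visits to $z$ so far, and put $e_z=\min\{1,\beta/n_z\}$. The model $\widehat M$ uses the empirical reward and transition laws, chosen arbitrarily when $n_z=0$. Hats denote quantities computed in the current $\widehat M$. Both algorithms stop after $K_0$ episodes if they have not stopped earlier.

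> **Algorithm 1.** For each phase $\eta=2^{J-1}\epsilon,\dots,2\epsilon,\epsilon$:
>
> 1. Fix the weights $c_z=\min\{H^2L,\ \beta\,\widehat\sigma_z^2\,\widehat\omega_z(\eta)\}/\eta$ for this phase. Write $a_z=\min\{H,c_z/n_z\}$.
> 2. While $\widehat{\mathcal W}_\eta(a+H^5e)>\eta/\kappa$, play a policy in $\widehat\Pi_\eta$ attaining this maximum for one episode, and update $n$, $a$, $e$ and $\widehat M$.
>
> After the last phase, return a deterministic optimal policy of $\widehat M$.

Step 1 solves two linear programs per triple, and step 2 solves one per episode.

> **Algorithm 2.** The input is a nondecreasing function $\widetilde B\ge0$. Let $X=H^5Z\beta\iota$. Use the same phases and output as Algorithm 1. In phase $\eta$, run blocks $T=1,2,4,\dots$ with $\lambda_T=\max\{\eta,\widetilde B(T)/T\}$:
>
> 1. For $T$ episodes, play a policy attaining the current $\widehat{\mathcal W}_{\lambda_T}(e)$. For $T$ more, play one attaining the current $\widehat{\mathcal W}_\eta(e)$.
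> 2. Choose $\mu\in\widehat\Pi_{\lambda_T}$ to minimize $\widehat{\mathcal D}_\eta(m)$, where $m=n+X+T\widehat w^\mu$. Test whether $\beta\widehat{\mathcal D}_\eta(m)\le\eta^2/\kappa$ and $H^5X\,\widehat{\mathcal W}_\eta(e)\le\beta\eta/\kappa$.
> 3. Play $\mu$ for $T$ episodes. End the phase if both tests passed.

The analysis of both algorithms is an induction over phases. At the start of phase $\eta$, the empirical and true suboptimality of every policy agree up to a factor $2$ and an additive $2\eta$. Empirical spreads and designs are then comparable to the true ones (Lemma A.4). The rule that ends the phase guarantees enough data to halve the additive error (Lemma C.2). A counting argument bounds the length of the phase.

## 7 Conclusion

Low regret costs at most half of the instance-dependent advantage in tabular PAC reinforcement learning, on a logarithmic scale, and it can cost that much. Several questions remain.

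- We do not know the best form of the factor $G$ at moderate confidence, and we have not optimized the additive terms.
- Theorem 3 does not describe budgets below the minimax regret.
- Our algorithms choose carefully among near-optimal policies. We do not know whether a standard optimistic sampling rule obeys the same law.

## Appendix A: MDP Technical Results

In the appendices, constants hidden by $\lesssim$ do not depend on $\kappa$. We write $z_h$ for the triple played at step $h$. With $U_z(\eta):=\overline w_z(\eta)-\underline w_z(\eta)$, the definition of the spread gives
$$\frac{U_z^2}{4\overline w_z}\le\omega_z\le\frac{U_z^2}{\overline w_z}\le U_z. \tag{A.1}$$

**Lemma A.1 (Total Variance).** *For any policy, started at any state and step, $\mathbb E\sum_h\sigma^2_{z_h}\le3H^2$.*

*Proof.* The rewards contribute at most $H/4$. We have $0\le P_{z_h}V^\star_{h+1}\le V_h^\star(s_h)\le H$. After a shift of index, the transitions therefore contribute at most
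$$\mathbb E\sum_h\big[V_h^\star(s_h)^2-(P_{z_h}V_{h+1}^\star)^2\big]\le2H\,\mathbb E\sum_h\big[V_h^\star(s_h)-V_{h+1}^\star(s_{h+1})\big]\le2H^2.\qquad\square$$

**Lemma A.2 (Convexity).** *Let $k\ge1$.*

*(a) For each $\pi\in\Pi_{k\eta}$ there is $\mu\in\Pi_\eta$ with $w^\mu=w^\star+(w^\pi-w^\star)/k\ge w^\pi/k$.*

*(b) We have $\mathcal W_{k\eta}\le k\mathcal W_\eta$, $\mathcal D^Y_{k\eta}\le k^2\mathcal D^Y_\eta$ and $\omega_z(k\eta)\le4k^2\omega_z(\eta)$. The function $\mathcal C$ is nonincreasing in both arguments.*

*(c) Some $\mu_\eta\in\Pi_\eta$ has $w^{\mu_\eta}\ge\overline w(\eta)/Z$. Moreover, $\mathcal C(\eta,\lambda)\le6H^2Z/\eta^2$.*

*Proof.* Part (a) holds because the visitation vectors form a convex set on which $\Delta$ is linear. It gives the first two bounds in (b), and hence the monotonicity of $\mathcal C$. It also gives $U_z(k\eta)\le kU_z(\eta)$. The bound on $\omega_z$ then follows from (A.1), since $\overline w_z$ is nondecreasing.

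For (c), average over $z$ the visitation vectors that attain $\overline w_z(\eta)$. Then use $(w_z^\pi-w_z^{\pi'})^2\le\overline w_z(w_z^\pi+w_z^{\pi'})$ and Lemma A.1. $\square$

Let $\mathsf h^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2\le2$ be the squared Hellinger distance. The triangle and Cauchy–Schwarz inequalities give, respectively,
$$\big|\sqrt{\mathbb E_pF}-\sqrt{\mathbb E_qF}\big|\le\sqrt b\,\mathsf h\ \ \text{ if }0\le F\le b,\qquad|\mathbb E_pF-\mathbb E_qF|\le\mathsf h\sqrt{2\mathbb E_pF^2+2\mathbb E_qF^2}. \tag{A.2}$$
If $0\le F\le b$, the means of $F$ under $p$ and $q$ differ by at most $b\,\mathsf h$, by the second inequality applied to $F-b/2$. So do the standard deviations, by the first inequality and the formula $\mathrm{sd}(F)=\min_{x\in[0,b]}\sqrt{\mathbb E(F-x)^2}$.

Primes denote quantities in a second MDP $M'$. We use two symmetric relations between $M$ and $M'$.

- For a vector $e$ with entries in $[0,1]$, they are *$e$-close* if, for every $z$, each of $\mathsf h^2(P_z,P'_z)$, $(r_z-r_z')^2$ and $(\mathrm{sd}(R_z)-\mathrm{sd}(R'_z))^2$ is at most $2e_z$.
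- They are *$\eta$-aligned* if $\Delta(\pi)\le2\Delta'(\pi)+\eta$ and $\Delta'(\pi)\le2\Delta(\pi)+\eta$ for all $\pi$.

**Lemma A.3 (Perturbation).** *Let $M$ and $M'$ be $e$-close. Fix a policy $\pi$ with visitation vectors $w$ and $w'$. Put $\rho=\langle w,e\rangle$ and $\xi_z=r_z'-r_z+(P_z'-P_z)V^\star_{h+1}$.*

*(a) For all $z$, $(\sqrt{w_z}-\sqrt{w_z'})^2\le2H\rho$. If $0\le f\le b$, then $\langle w',f\rangle\le2\langle w,f\rangle+4bH^2\rho$. In particular, $\langle w',e\rangle\le6H^2\rho$.*

*(b) $\big|V'^{\,\pi}-V^\pi-\langle w,\xi\rangle\big|\le\Delta(\pi)/8+CH^3\rho$.*

*(c) Let $z$ be at step $h$. Let $\pi^{(1)}$ and $\pi^{(2)}$ follow $\pi$ through step $h$ and then act optimally for $M$ and $M'$ respectively. Then $w_z(\sigma_z-\sigma'_z)^2\lesssim H^3\langle w^{\pi^{(1)}}+w^{\pi^{(2)}},e\rangle$.*

*Proof.* (a) Let $\mathbb Q_h$ be the law of the state-action trajectory of $\pi$ when the first $h$ transitions come from $M$ and the rest from $M'$. Then $\mathsf h^2(\mathbb Q_{h-1},\mathbb Q_h)=\mathbb E_M\,\mathsf h^2(P_{z_h},P'_{z_h})$. By the triangle and Cauchy–Schwarz inequalities, the trajectory laws in $M$ and $M'$ satisfy $\mathsf h^2\le2H\rho$. Apply the first part of (A.2) to the indicator of visiting $z$, and to $\sum_hf_{z_h}\in[0,bH]$.

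(b) We have $r'_z+P'_zV^\star_{h+1}-V^\star_h(s)=\xi_z-\Delta_z$. Telescoping in $M'$ gives $V'^{\,\pi}=V^\star+\langle w',\xi-\Delta\rangle$. Hence
$$V'^{\,\pi}-V^\pi-\langle w,\xi\rangle=\langle w'-w,\xi\rangle-\langle w'-w,\Delta\rangle .$$
Since $|\xi_z|\lesssim H\sqrt{e_z}$, the variable $F=\sum_h\xi_{z_h}$ satisfies $F^2\lesssim H^3\sum_he_{z_h}$. By (a), its second moment is $\lesssim H^5\rho$ in both MDPs. The second part of (A.2) gives $|\langle w'-w,\xi\rangle|\lesssim H^3\rho$.

Now apply the first part of (A.2) to $\sum_h\Delta_{z_h}\in[0,H^2]$. With $x=\sqrt{2H^3\rho}$, it gives
$$|\langle w'-w,\Delta\rangle|\le x\big(2\sqrt{\Delta(\pi)}+x\big)\le\Delta(\pi)/8+9x^2 .$$

(c) Let $V$ and $V'$ be the two optimal value functions at step $h+1$. Then
$$|\sigma_z-\sigma'_z|\le|\mathrm{sd}(R_z)-\mathrm{sd}(R'_z)|+|\mathrm{sd}_{P_z}(V')-\mathrm{sd}_{P'_z}(V')|+\|V-V'\|_{L^2(P_z)} .$$
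The first two terms are $\lesssim H\sqrt{e_z}$, and $w_ze_z\le\langle w^{\pi^{(1)}},e\rangle$.

For the third term, $|V(s)-V'(s)|\le|V^\mu_{h+1}(s)-V'^{\,\mu}_{h+1}(s)|$ for one of the two optimal policies $\mu$. By telescoping,
$$V'^{\,\mu}_{h+1}(s)-V^\mu_{h+1}(s)=\mathbb E^\mu_M\Big[\sum_{j>h}\big(r'_{z_j}-r_{z_j}+(P'_{z_j}-P_{z_j})V'^{\,\mu}_{j+1}\big)\,\Big|\,s_{h+1}=s\Big].$$
Each summand is $\lesssim H\sqrt{e_{z_j}}$ in absolute value. So the square of this difference is $\lesssim H^3\,\mathbb E_M^\mu[\sum_{j>h}e_{z_j}\mid s_{h+1}=s]$. Multiply by $w_zP_z(s)$ and sum over $s$ and over both choices of $\mu$. $\square$

**Lemma A.4 (Transfer).** *Let $M$ and $M'$ be $e$-close and $2\eta$-aligned, and let $\lambda\ge\eta$. The following statements hold, and also hold with $M$ and $M'$ exchanged.*

*(a) $\Pi'_\lambda\subseteq\Pi_{4\lambda}$. If $0\le f\le b$, then $\mathcal W'_\lambda(f)\lesssim\mathcal W_\lambda(f)+bH^2\mathcal W_\lambda(e)$.*

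*(b) $\sigma_z'^2\,\omega'_z(\eta)\lesssim\sigma_z^2\,\omega_z(\eta)+H^3\mathcal W_\eta(e)$.*

*(c) If $\beta/m\le e$, then $\beta\mathcal D'_\eta(m)\lesssim\beta\mathcal D_\eta(m)+H^5\mathcal W_\eta(e)^2$.*

*Proof.* The inclusion is immediate from alignment. The rest of (a) follows from Lemmas A.3(a) and A.2(b).

Let $\pi\in\Pi'_\eta$ and put $x=H^3\mathcal W_\eta(e)$. The policies in Lemma A.3(c) satisfy $\Delta(\pi^{(1)})\le\Delta(\pi)$ and $\Delta'(\pi^{(2)})\le\Delta'(\pi)$. So $\pi$, $\pi^{(1)}$ and $\pi^{(2)}$ all lie in $\Pi_{4\eta}$. Lemma A.3 now gives
$$w_z(\sigma_z-\sigma_z')^2\lesssim x,\qquad\sigma_z'^2\big(\sqrt{w_z}-\sqrt{w'_z}\big)^2\lesssim x.$$
It follows that
$$\big(\sigma'_z\sqrt{w'_z}-\sigma_z\sqrt{w_z}\big)^2\lesssim x,\qquad(\sigma'_zw'_z-\sigma_zw_z)^2\lesssim x\,(w_z+w'_z).$$

For (b), apply the first of these bounds to the two policies that define $\omega_z'(\eta)$, and use $\omega_z(4\eta)\le64\,\omega_z(\eta)$.

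For (c), apply the second bound to the two policies that define $\mathcal D'_\eta(m)$. The main term is $\beta\mathcal D_{4\eta}(m)\le16\beta\mathcal D_\eta(m)$. Each policy adds an error $\lesssim x\langle w+w',e\rangle\lesssim xH^2\mathcal W_\eta(e)$. $\square$

## Appendix B: Lower Bounds on Every Instance

Fix an $(\epsilon,\delta)$-PAC algorithm, possibly with a simulator, that finishes within $K$ episodes on $M$. Let $\bar n_z$ be its expected number of visits to $z$ in the first $\tau\wedge K$ episodes.

We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1), which holds for any algorithm. Let $\mathrm{KL}_z$ be the divergence from the outcome law of $z$ in $M$ to that in $M'$. For any event $E$ determined by these episodes,
$$\sum_z\bar n_z\,\mathrm{KL}_z\ge\mathrm{kl}\big(\mathbb P_M(E),\mathbb P_{M'}(E)\big)\ge\mathbb P_M(E)\log\frac1{\mathbb P_{M'}(E)}-\log2 . \tag{B.1}$$

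**Lemma B.1 (Two-Sided Tilt).** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\eta\ge\epsilon$ and $\pi_+,\pi_-\in\Pi_\eta$. Suppose a vector $t$ satisfies*
$$|t_z|\le\frac1{2H}\ \text{ for all }z,\qquad H^3\mathcal W_\eta(t^2\sigma^2)\le c_0\eta,\qquad\langle w^{\pi_+}-w^{\pi_-},\,t\sigma^2\rangle\ge6\eta .$$
*Then $\langle\bar n,t^2\sigma^2\rangle\ge\ell/8$.*

*Proof.* Define $M_\pm$ by reweighting $R_z$ with the density $1\pm t_z(x-r_z)$, and $P_z$ with the density $1\pm t_z(V^\star_{h+1}-P_zV^\star_{h+1})$. For $|u|\le1/2$ we have $(\sqrt{1+u}-1)^2\le u^2$ and $-\log(1+u)\le-u+u^2$. So $M$ and $M_\pm$ are $t^2\sigma^2$-close, and $\mathrm{KL}_z\le t_z^2\sigma_z^2$.

The vector $\xi$ of Lemma A.3 equals $\pm t\sigma^2$. By Lemma A.2(b), $H^3\langle w^\pi,t^2\sigma^2\rangle\le c_0(\Delta(\pi)+\eta)$ for every $\pi$. For small $c_0$, Lemma A.3(b) therefore gives
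$$\big|V_\pm^\pi-V^\pi\mp\langle w^\pi,t\sigma^2\rangle\big|\le\Delta(\pi)/4+\eta/8 .$$
Hence $V_+^\pi+V_-^\pi\le2V^\star+\eta/4$ for every $\pi$. On the other hand,
$$V_+^\star+V_-^\star\ge V_+^{\pi_+}+V_-^{\pi_-}\ge2V^\star-\tfrac{11}4\eta+6\eta .$$

The suboptimalities of any policy in $M_+$ and $M_-$ thus sum to at least $3\eta$, so no policy is $\epsilon$-optimal in both. For one of the two MDPs, the event that the algorithm stops by episode $K$ with an answer that is wrong there has probability at least $3/8$ under $M$. In that MDP the event has probability at most $\delta$. Now (B.1) gives the bound $3\ell/8-\log2\ge\ell/8$. $\square$

**Proof of Proposition 2.** *Part 1.* Suppose $\sigma_z^2\omega_z(\eta)\ge36H^3\eta/c_0$. Let $\pi_+$ and $\pi_-$ attain $\overline w_z$ and $\underline w_z$. Put $t_z=6\eta/(\sigma_z^2U_z)$ and set the other coordinates of $t$ to zero. By (A.1),
$$|t_z|\le\frac{6\eta}{\sigma_z^2\omega_z}\le\frac1{2H},\qquad\mathcal W_\eta(t^2\sigma^2)=\frac{36\eta^2\,\overline w_z}{\sigma_z^2U_z^2}\le\frac{36\eta^2}{\sigma_z^2\omega_z}\le\frac{c_0\eta}{H^3}.$$
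Lemma B.1 gives $\sigma_z\omega_z\le\sigma_zU_z\le17\eta\sqrt{\bar n_z/\ell}$. Hence every triple satisfies
$$\frac{\sigma_z^2\omega_z}\eta\le17\sigma_z\sqrt{\bar n_z/\ell}+\frac{36H^3}{c_0}.$$
By Cauchy–Schwarz and Lemma A.1, $\sum_z\sigma_z\sqrt{\bar n_z}\le\sqrt{3H^2ZK}$. Take $K=N^\star_{\rm sim}$.

*Part 2.* For $y=(h,s,a)$, let $f^y$ be the visitation vector of an episode that starts with $y$ and continues with $\pi^\star$. Let $y^\star=(h,s,\pi_h^\star(s))$. The performance-difference lemma, applied to indicator rewards, gives
$$w^\pi-w^\star=\sum_{y\notin\pi^\star}w_y^\pi\,(f^y-f^{y^\star}).$$
For $\pi\in\Pi_\eta$ we have $w_y^\pi\le\eta/\max\{\Delta_y,\eta\}$. Therefore
$$\omega_z\le U_z\le2\eta\sum_{y\notin\pi^\star}\frac{f_z^y+f_z^{y^\star}}{\max\{\Delta_y,\eta\}}.$$
Multiply by $\sigma_z^2/\eta$, sum over $z$, and apply Lemma A.1. $\square$

**Proof of Theorem 3(a).** Here the algorithm has no simulator. Put $N_0=H^3Z\ell/\epsilon$ and $m=\bar n+N_0w^{\mu_\epsilon}$, with $\mu_\epsilon$ from Lemma A.2(c). Then $\overline w_z(\epsilon)\le\epsilon m_z/(H^3\ell)$.

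We claim that $Q:=\mathcal D_\epsilon(m)\le C_\ast\epsilon^2/\ell$, where $C_\ast=288/c_0$. Suppose not. Let $d=w^{\pi_+}-w^{\pi_-}$ attain $Q$, and set $t=6\epsilon d/(Qm)$. Since $|d_z|\le\overline w_z$,
$$|t_z|\le\frac6{C_\ast H^3},\qquad\langle d,t\sigma^2\rangle=6\epsilon,\qquad\langle m,t^2\sigma^2\rangle=\frac{36\epsilon^2}Q<\frac{c_0\ell}8 .$$
Also $H^3\mathcal W_\epsilon(t^2\sigma^2)\le(\epsilon/\ell)\langle m,t^2\sigma^2\rangle\le c_0\epsilon$. As $\bar n\le m$, this contradicts Lemma B.1.

Let $T=K+N_0+\mathbb E\,\mathrm{Reg}(K)/\lambda$. The vector $\bar n$ is $\mathbb E[\tau\wedge K]$ times a visitation vector, and $\langle\bar n,\Delta\rangle=\mathbb E\,\mathrm{Reg}(K)$. Adding a multiple of $w^\star$ to $m$ therefore gives a policy $\mu$ with
$$Tw^\mu\ge m,\qquad T\Delta(\mu)\le\mathbb E\,\mathrm{Reg}(K)+\epsilon N_0\le\lambda T.$$
We conclude that $\mathcal C(\epsilon,\lambda)\le TQ/\epsilon^2$, so
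$$\mathcal C(\epsilon,\lambda)\le\frac{C_\ast}\ell\Big(K+N_0+\frac{\mathbb E\,\mathrm{Reg}(K)}\lambda\Big).\qquad\square \tag{B.2}$$

## Appendix C: Proof of Theorem 1

### C.1 The Good Event

From now on $\xi_z=\widehat r_z-r_z+(\widehat P_z-P_z)V^\star_{h+1}$, so $|\xi_z|\le H$. Let $\mathcal E$ be the event that the following hold throughout the run.

- **(E1)** $M$ and $\widehat M$ are $e$-close.
- **(E2)** If $n_z\ge1$, then $|\xi_z|\le\sigma_z\sqrt{2L/n_z}+HL/n_z$.
- **(E3)** For each deterministic $\pi$, with $d=w^\pi-w^\star$, and each set $Y$ of visited triples,
$$\Big|\sum_{z\in Y}d_z\xi_z\Big|\le\Big(2\beta\sum_{z\in Y}\frac{\sigma_z^2d_z^2}{n_z}\Big)^{1/2}+H\beta\max_{z\in Y}\frac{|d_z|}{n_z}.$$
- **(E4)** In each interval $I$ of episodes, each $z$ is visited at least $\frac12\sum_{k\in I}w_z^{\pi_k}-L$ times.

**Lemma C.1.** *For either algorithm, $\mathbb P(\mathcal E)\ge1-\delta/K_0^2$.*

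*Proof.* Draw $K_0$ independent outcomes for each triple in advance. For (E1)–(E3) we may then fix the counts and take a union bound over them.

(E1) is trivial at $z$ when $n_z\le\beta$. For $n=n_z>\beta\ge2L$ we use three standard facts, each failing with probability at most $2\exp(-L)$.

- We have $\mathsf h^2\le\mathrm{KL}$ and $\mathbb P(\mathrm{KL}(\widehat P_z\|P_z)>x)\le(n+1)^S\exp(-nx)$ (Cover and Thomas, 2006, Theorem 11.2.1). Take $x=2\beta/n$.
- Hoeffding's inequality controls the mean reward.
- The square root of the unbiased sample variance is within $\sqrt{2L/(n-1)}$ of $\mathrm{sd}(R_z)$ (Maurer and Pontil, 2009, Theorem 10). It is also within $1/n$ of $\mathrm{sd}(\widehat R_z)$.

(E2) and (E3) are Bernstein's inequality, with failure probabilities $2\exp(-L)$ and $2\exp(-\beta)$ for each case. In (E3), $d$ has at most $2SH$ nonzero coordinates. So there are at most $A^{SH}(K_0+1)^{2SH}\le\exp(\beta-L)$ cases.

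For (E4), as in Dann et al. (2017), the process $\exp\sum_k\big(w_z^{\pi_k}/2-\mathbf 1\{z\text{ is visited in episode }k\}\big)$ is a supermartingale. Each pair $(z,I)$ fails with probability at most $\exp(-L)$.

The total is at most $10ZK_0^2\exp(-L)\le\delta/K_0^2$. $\square$

We work on $\mathcal E$ from here on. Let $n^k$ and $e^k$ be the values before episode $k$. For any $z$ and any $b,x\ge0$,
$$\sum_kw_z^{\pi_k}\min\{b,x/n_z^k\}\lesssim bL+x\iota,\qquad\text{and so}\qquad\sum_k\langle w^{\pi_k},e^k\rangle\lesssim Z\beta\iota. \tag{C.1}$$
To see this, note that the episodes with $n_z^k\in[2^iL,2^{i+1}L)$ form an interval containing at most $2^iL+1$ visits to $z$. By (E4), their total weight $\sum_k w_z^{\pi_k}$ is at most $6\cdot2^iL$. There are $O(\iota)$ such intervals. Likewise, the episodes with $n_z^k<L$ have total weight at most $6L$.

### C.2 Correctness

**Lemma C.2 (Certificate).** *There is an absolute constant $\theta\in(0,1)$ with the following property. Suppose that at some time there is a set $Y$, with $n_z\ge\beta$ on $Y$, such that*
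$$\beta\mathcal D_\eta^Y(n)\le\theta^2\eta^2,\qquad\mathcal W_\eta\big(\mathbf 1_{Y^c}\min\{H,\sigma\sqrt{L/n}\}\big)\le\theta\eta,\qquad H^3\mathcal W_\eta(e)\le\theta\eta .$$
*Then $M$ and $\widehat M$ are $\eta$-aligned at that time and at all later times.*

*Proof.* The hypotheses involve only $M$ and the counts, and they persist as the counts grow. So it suffices to treat a single time.

Let $\pi$ be deterministic, and put $d=w^\pi-w^\star$ and $g=\Delta(\pi)+\eta$. By Lemma A.2(b), the hypotheses hold with $g$ in place of $\eta$. On $Y$ we have $\beta/n_z=e_z$, so (E3) gives
$$\Big|\sum_{z\in Y}d_z\xi_z\Big|\le\sqrt2\,\theta g+H\langle w^\pi+w^\star,e\rangle\lesssim\theta g .$$
Outside $Y$, (E2) and $|\xi_z|\le H$ give $|\xi_z|\le2\min\{H,\sigma_z\sqrt{L/n_z}\}+He_z$. Since $|d|\le w^\pi+w^\star$, we obtain
$$|\langle w^\pi-w^\star,\xi\rangle|\lesssim\theta\,(\Delta(\pi)+\eta).$$
Taking convex combinations extends this bound to all policies.

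Apply Lemma A.3(b) to $\pi$ and to $\pi^\star$. For small $\theta$,
$$\big|\widehat V^\pi-\widehat V^{\pi^\star}+\Delta(\pi)\big|\le\Delta(\pi)/8+C\theta(\Delta(\pi)+\eta)\le\Delta(\pi)/4+\eta/8 .$$
Hence $0\le\widehat V^\star-\widehat V^{\pi^\star}\le\eta/8$, and
$$\tfrac34\Delta(\pi)-\tfrac\eta8\le\widehat\Delta(\pi)\le\tfrac54\Delta(\pi)+\tfrac\eta4.\qquad\square$$

**Lemma C.3.** *Consider phase $\eta$ of Algorithm 1.*

*(i) From the start of the phase onwards, $M$ and $\widehat M$ are $2\eta$-aligned.*

*(ii) At the start of the phase, $\sigma_z^2\omega_z(\eta)+H\eta$ and $\widehat\sigma_z^2\widehat\omega_z(\eta)+H\eta$ are within an absolute constant factor of each other.*

*(iii) At the end of the phase, the hypotheses of Lemma C.2 hold.*

*Proof.* We use induction over phases. In the first phase $2\eta\ge H$, so (i) and (ii) are trivial. In a later phase, (i) follows from (iii) for the previous phase. That statement and the previous stopping rule also give $H^3\mathcal W_\eta(e)\le2\eta$ and $H^3\widehat{\mathcal W}_\eta(e)\le2\eta$. So (ii) follows from Lemma A.4(b), applied in both directions.

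For (iii), the stopping rule and Lemma A.4(a) give
$$\mathcal W_\eta(a)\lesssim\eta/\kappa,\qquad H^3\mathcal W_\eta(e)\lesssim\eta/\kappa .$$
Let $Y$ consist of the triples for which $n_z\ge\beta$, $a_z<H$ and $c_z<H^2L/\eta$. On $Y$, part (ii) gives $\beta\sigma_z^2\omega_z/n_z\lesssim\eta(a_z+He_z)$. By (6.1),
$$\beta\mathcal D^Y_\eta(n)\lesssim\eta\,\mathcal W_\eta(a+He)\lesssim\eta^2/\kappa .$$

A triple outside $Y$ has $e_z=1$, or $a_z=H$, or $a_z=H^2L/(\eta n_z)$. In each case,
$$\min\{H,\sigma_z\sqrt{L/n_z}\}\le He_z+a_z+\sigma_z\sqrt{\eta a_z}/H .$$
By Cauchy–Schwarz and Lemma A.1, $\mathcal W_\eta(\sigma\sqrt{\eta a}/H)\le\sqrt{3\eta\,\mathcal W_\eta(a)}\lesssim\eta/\sqrt\kappa$. All three hypotheses of Lemma C.2 therefore hold for large $\kappa$. $\square$

After the last phase the two models are $\epsilon$-aligned, so the output is $\epsilon$-optimal.

### C.3 Sample Complexity and Regret

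By Lemma A.3(a), each episode $k$ of phase $\eta$ satisfies
$$\eta/\kappa<\langle\widehat w^{\pi_k},a^k+H^5e^k\rangle\lesssim\langle w^{\pi_k},a^k+H^7e^k\rangle .$$
Sum over the $T_\eta$ episodes of the phase. By (C.1) and Lemma C.3(ii),
$$\eta T_\eta\lesssim\kappa\iota\Big(\sum_zc_z+H^7Z\beta\Big)\lesssim\kappa\iota\Big(\min\Big\{\frac{H^2ZL}\eta,\ \beta\,\Phi(\eta)\Big\}+H^7Z\beta\Big). \tag{C.2}$$
This bound also applies to an unfinished phase. For large $\kappa$ the resulting total is less than $K_0$, so the cap is not reached on $\mathcal E$.

Every policy played in phase $\eta$ lies in $\widehat\Pi_\eta\subseteq\Pi_{4\eta}$. Thus $\epsilon\tau+\mathrm{Reg}(\tau)\le5\sum_\eta\eta T_\eta$. There are at most $\iota$ phases, so (C.2) gives (4.2). Proposition 2 then gives (4.3).

For any $x>0$, separate the phases with $\eta\le x$ from the others. This gives
$$\mathrm{Reg}(K)\le4xK+4\sum_{\eta>x}\eta T_\eta\lesssim xK+\kappa\iota H^2ZL/x+\kappa\iota^2H^7Z\beta . \tag{C.3}$$
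Optimizing $x$ gives (4.1). The complement of $\mathcal E$ adds at most $HK_0\cdot\delta/K_0^2\le1$ to the expected regret. $\square$

## Appendix D: Proof of Theorem 3(b) and (c)

We work on $\mathcal E$. Assume inductively that $M$ and $\widehat M$ are $2\eta$-aligned throughout phase $\eta$ of Algorithm 2. As before, this is trivial in the first phase. Fix a block $T$ and write $\lambda=\lambda_T$. Unless a superscript is shown, $n$, $e$ and $\widehat M$ refer to the time of step 2.

**Exploration.** For each of the first $T$ episodes $k$ of step 1, Lemmas A.4(a) and A.3(a) give
$$\mathcal W_\lambda(e)\le\mathcal W_\lambda(e^k)\lesssim H^2\langle\widehat w^{\pi_k},e^k\rangle\lesssim H^4\langle w^{\pi_k},e^k\rangle,$$
where $\widehat w^{\pi_k}$ is computed in the model of episode $k$. The next $T$ episodes give the same bound with $\eta$ in place of $\lambda$. Summing and using (C.1),
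$$\mathcal W_\lambda(e)+\mathcal W_\eta(e)\lesssim H^4Z\beta\iota/T. \tag{D.1}$$
By Lemma A.3(a), $T(\sqrt{w_z^\nu}-\sqrt{\widehat w_z^\nu})^2\lesssim X$ for every $\nu\in\Pi_{4\lambda}$. For such $\nu$,
$$X+Tw^\nu\lesssim X+T\widehat w^\nu\lesssim X+Tw^\nu. \tag{D.2}$$
Every vector $m\ge n+X$ satisfies $\beta/m\le e$, so Lemma A.4(c) applies to it.

**Correctness.** Suppose both tests pass. Lemma A.4 gives
$$\beta\mathcal D_\eta(m)\lesssim\eta^2/\kappa,\qquad H^3(X/\beta)\,\mathcal W_\eta(e)\lesssim\eta/\kappa .$$
Let $n^+$ be the counts after step 3. By (E4), (D.2) and $X\ge2L$, we have $n^++X\gtrsim m$.

Take $Y=\{z:n_z^+\ge X\}$. Then $\beta\mathcal D_\eta^Y(n^+)\lesssim\eta^2/\kappa$. Outside $Y$ we have $e_z\ge\beta/X$, so $\mathcal W_\eta(H\mathbf 1_{Y^c})\lesssim\eta/\kappa$. For large $\kappa$, Lemma C.2 applies to the counts $n^+$. This completes the induction and shows that the output is $\epsilon$-optimal.

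**Termination.** Let $\nu\in\Pi_\lambda$ attain $\mathcal C(\eta,\lambda)$ to within a factor $2$. Then $\nu\in\widehat\Pi_{4\lambda}$. By Lemma A.2(a) in $\widehat M$, some $\mu'\in\widehat\Pi_\lambda$ has $\widehat w^{\mu'}\ge\widehat w^\nu/4$. By (D.2), $n+X+T\widehat w^{\mu'}\gtrsim Tw^\nu$. The minimality of $\mu$ and Lemma A.4(c) give
$$\beta\widehat{\mathcal D}_\eta(m)\lesssim\beta\eta^2\,\mathcal C(\eta,\lambda)/T+H^5\mathcal W_\eta(e)^2 .$$
Also $\widehat{\mathcal W}_\eta(e)\lesssim H^2\mathcal W_\eta(e)$. By (D.1), there is an absolute constant $C'$, independent of $\kappa$, such that both tests pass whenever
$$T\ge C'\kappa\beta\,\mathcal C(\eta,\lambda_T)\qquad\text{and}\qquad T\ge C'\kappa H^{16}Z^2\beta\iota^2/\eta . \tag{D.3}$$

A phase that ends in block $T$ has at most $6T$ episodes. By Lemma A.2(c), every phase therefore satisfies $\eta T_\eta\lesssim\kappa\beta H^2Z/\eta+C_{\rm lot}$. In particular, the cap $K_0$ is not reached.

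**Regret.** Each policy played in block $T$ has suboptimality at most $4\eta+4\widetilde B(T)/T$. Arguing as in (C.3), the first term contributes $\widetilde O(\sqrt{H^2Z\beta K})+C_{\rm lot}$ to $\mathrm{Reg}(K)$. A block that has begun by episode $K$ has $T\le K$, so the second term contributes at most $12\widetilde B(K)$ per block. There are $O(\iota^2)$ blocks.

**Part (b).** For the $\lambda$ of the theorem, take $\widetilde B(T)=\lambda T$. Then $\mathcal C(\eta,\lambda_T)\le\mathcal C(\epsilon,\lambda)$ in every phase, and (D.3) gives the bound on $\tau$.

**Part (c).** Take $\widetilde B=gB$ with $g=\kappa^2\beta/\ell=\widetilde O(G)$. Suppose $T\ge g(N_B^\star+N_0)$. Then $B(N_B^\star)\le B(T)\le\lambda_TT/g$. Applying (B.2) to the algorithm that defines $N^\star_B$ gives
$$\mathcal C(\eta,\lambda_T)\le\mathcal C(\epsilon,\lambda_T)\le\frac{2C_\ast T}{g\ell}=\frac{2C_\ast T}{\kappa^2\beta}.$$
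For $\kappa\ge2C_\ast C'$, this implies the first condition in (D.3). Each phase therefore has at most $\widetilde O(GN_B^\star)+C_{\rm lot}/\epsilon$ episodes. $\square$

## Appendix E: Proofs for Section 5

**Proof of Theorem 4.** The range of $N$ ensures that $\gamma\in[6\epsilon,1/4]$ and $p\le1/2$. The optimal policy $\pi^\star$ plays *safe*, enters lane $1$, and always stays. Every exit and every other hub action has gap $\gamma$. The probe has gap $1+(1-p)(H/2-\gamma)\ge H/4$.

*Upper bound on $N^\star$.* In $M_\gamma$, each state with more than one action is reached with certainty by a fixed sequence of actions. Consider the following algorithm.

1. For each triple at such a state, run $\lceil CH^2\log(Z/\delta)/\gamma^2\rceil$ episodes that use this sequence, play the triple, and continue with $\pi^\star$. Average the returns collected from the triple onwards.
2. Output $\pi^\star$ if every episode reached its target and, in each such state, the action of $\pi^\star$ has the best average by a margin of at least $\gamma/2$.
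3. Otherwise, run any $(\epsilon,\delta/2)$-PAC algorithm.

On any MDP, Hoeffding's inequality shows that, with probability at least $1-\delta/2$, all completed averages are within $\gamma/4$ of the action values of $\pi^\star$. On this event, passing step 2 implies that $\pi^\star$ is greedy for its own action values, and is therefore optimal. So the algorithm is $(\epsilon,\delta)$-PAC. On $M_\gamma$ it passes step 2 on the same event, which gives $N^\star\lesssim N\log Z$. With a simulator, the same algorithm does not need the probe.

*Lower bound.* For an exit $z$ at step $h$, let $M_z$ raise its probability of reaching *good* by $4\gamma/(H-h)\le8\gamma/H\le1/4$. The value of a policy $\pi$ becomes $V^\pi+4\gamma w_z^\pi$.

If $\pi$ is $\epsilon$-optimal in $M_\gamma$, then $\gamma w_z^\pi\le\Delta(\pi)\le\epsilon$. So its value in $M_z$ is at most $V^\star+3\epsilon$. The policy that plays *safe* and then heads for $z$ has value at least $V^\star-2p\gamma+4p\gamma=V^\star+6\epsilon$ in $M_z$. Hence no policy is $\epsilon$-optimal in both MDPs.

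Apply (B.1) to the event that the algorithm stops by episode $K$ with an answer that is correct for $M_\gamma$. This event has probability at least $5/8$ in $M_\gamma$ and at most $2\delta$ in $M_z$. So $\bar n_z\mathrm{KL}_z\ge\ell/5$. Since $\mathrm{KL}_z\le256\gamma^2/H^2$, we get $\bar n_z\gtrsim H^2\ell/\gamma^2$.

There are $(S-2)(A-1)(H/2-2)\gtrsim SAH$ exits. An episode takes at most one exit, and only after visiting the hub. Therefore
$$N\lesssim\sum_{\text{exits }z}\bar n_z\le\min\{K,\ pK+\bar n_{\rm probe}\}.$$
The first term gives $N^\star\gtrsim N$. Since $\bar n_{\rm probe}\le4\,\mathbb E\,\mathrm{Reg}(K)/H$ and $N/p=\sqrt{NN_{\rm mm}}/3$, the second term gives the stated alternative. Without the probe, it gives $K\gtrsim\sqrt{NN_{\rm mm}}$. $\square$

**Proof of Corollary 5.** For part 1, run $\mathcal A$ in episodes $2\lceil j^{1/\alpha}\rceil$ for $j\ge1$, and run Algorithm 1 in the others. Give each its own data, and return the first answer produced. The error probability is at most $2\delta$.

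At most $K^\alpha$ of the first $K$ episodes belong to $\mathcal A$. The expected regret is therefore at most $HK^\alpha$ plus the bound (4.1). The combined algorithm finishes within $2\lceil N^{1/\alpha}\rceil$ episodes. It also finishes within twice the bound (4.3), where $N^\star\le N$.

For part 2, Theorem 4 gives either $K\gtrsim\sqrt{NN_{\rm mm}}$ or $(C_1+C_2)K^\alpha\gtrsim HN$.

Finally, the ratio $\min\{N^{1/\alpha-1},\,1/(\epsilon\sqrt N)\}$ is largest when its two terms agree. This happens at $N=\epsilon^{-2\alpha/(2-\alpha)}$, where the ratio equals $\epsilon^{-2(1-\alpha)/(2-\alpha)}$. Up to the suppressed factors, this value of $N$ lies in the range of Theorem 4. $\square$
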